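# Spectral rigidity and the probability of broadband coherent perfect absorption in lossy chaotic cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely a chaotic cavity with spatially uniform losses is to absorb almost perfectly over a whole frequency band. The cavity is modelled by a GOE or GUE Hamiltonian ($\beta=1,2$) with finitely many open channels, at the centre of the spectrum, and the matrix size is sent to infinity first. Let $L$ be the bandwidth in mean level spacings, and $q$ the requested attenuation in units of the Bode–Fano limit. We prove that a transition occurs at $q=1$ as $L\to\infty$. For $q<1$ the logarithm of the probability is of order $-L$. For $q>1$ it is asymptotic to $\frac{\beta}{2}q^2L^2\ln\sin\frac{\pi}{2q}$ for all channel couplings, and we identify the level density responsible. For one perfectly coupled channel the critical law is $-L\ln L$. For one channel with any coupling and a fixed band, we also find the leading asymptotics of the log-probability of a very deep dip.

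---

A coherent perfect absorber (CPA) is a lossy scatterer that takes in a suitably shaped monochromatic wave and returns nothing [1]. The effect has been realised in disordered waveguides, microwave graphs and programmable chaotic cavities [2–4]. Its main limitation is bandwidth, since one zero of the scattering matrix produces only one narrow dip in reflection. Proposals for widening the dip include merging two zeros [5] and using nonlinearity [6].

Fyodorov and Osman [7] determined what random matrix theory says about a single dip in one-channel reflection with uniform absorption rate $\epsilon$. Its curvature is $1/(2\epsilon^2O_{nn})$, where the non-orthogonality factor $O_{nn}$ is a product over all the other resonances. They found that the density of $O_{nn}$ has the tail $O_{nn}^{-3}$. Neighbouring resonances can therefore flatten a dip, at only a power-law cost in probability. Here we ask how far such cooperation can go: with what probability does the reflection stay below a prescribed level throughout a prescribed band?

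For designed absorbers, causality limits the product of bandwidth and logarithmic attenuation. This is the content of the Bode–Fano and Rozanov bounds [8, 9], and related bounds count resonant modes [10]. For a chaotic cavity with mean level spacing $\Delta$ and resonance widths $\Gamma_n$, the counterpart is the averaged Poisson–Jensen formula (cf. [11, 12]):
$$-\left\langle\ln|\det S(\omega+i\epsilon)|^2\right\rangle=\frac{4\pi}{\Delta}\left\langle\min(\Gamma_n,\epsilon)\right\rangle\le\frac{4\pi\epsilon}{\Delta}.\tag{1}$$
This restricts only the mean. An individual cavity may exceed it on a finite band, and (1) does not say how hard it is to approach or pass the limit. We know of no earlier result on this probability; see [13] for a recent review of the field.

We use the effective Hamiltonian ${\cal H}_{eff}={\bf H}_N-iWW^\dagger$. Here ${\bf H}_N$ is a GOE ($\beta=1$) or GUE ($\beta=2$) matrix with limiting spectrum $[-2,2]$. The $N\times M$ matrix $W$ has independent centred Gaussian entries, real or complex respectively, of variance $\gamma_\nu/N>0$ in column $\nu$. From now on frequencies and $\epsilon>0$ are measured in units of $\Delta=\pi/N$, from the centre of the spectrum. Then
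$$S(z)=\frac{1+iK(z)}{1-iK(z)},\qquad K(z)=\frac1\pi\sum_j\frac{{\bf a}_j{\bf a}_j^\dagger}{x_j-z}.\tag{2}$$
The $x_j$ are the levels of the closed cavity. The vectors ${\bf a}_j$ are Gaussian with covariance $\hat\gamma={\rm diag}(\gamma_1,\dots,\gamma_M)$, independent of each other and of the levels. Perfect coupling means $\gamma_\nu=1$.

We let $N\to\infty$ first. The levels then form the ${\rm Sine}_\beta$ process of unit density, and the sum in (2) is taken symmetrically (cf. [14]).

Let $R_1(\omega)\le\dots\le R_M(\omega)$ be the eigenvalues of $S^\dagger S$ at $z=\omega+i\epsilon$. Fix $1\le k\le M$, the number of independent wavefronts to be absorbed. For $0<\delta<1$ and the band $I_L=[-L/2,L/2]$ define
$${\cal A}=\{R_k(\omega)\le\delta\ \text{ for all }\omega\in I_L\},\qquad P={\rm Prob}({\cal A}),\qquad q=\frac{k\ln(1/\delta)}{4\pi\epsilon}.\tag{3}$$
The limit (1) corresponds to $q=1$. Our main result is the following.

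**Theorem 1.** *Fix $\beta\in\{1,2\}$, $\epsilon$, $M$, $k$, the couplings and $q>0$, and let $L\to\infty$.*

*(a) If $q<1$, there are constants $C,c>0$ such that $e^{-CL}\le P\le e^{-cL}$ for large $L$.*

*(b) If $q>1$, then*
$$\lim_{L\to\infty}\frac{\ln P}{L^2}=-\frac\beta2\,{\cal E}_q,\qquad {\cal E}_q=q^2\ln\frac1{\sin(\pi/2q)}.\tag{4}$$
*Moreover, conditionally on ${\cal A}$, one has $L^{-1}\sum_j\varphi(x_j/L)\to\int\varphi\rho_q$ in probability for every $\varphi\in C_c^1(\mathbb R)$. With $\alpha=\pi/2q$ and $b=1/(2\sin\alpha)$, the density is*
$$\rho_q(x)=\begin{cases}q,&|x|<1/2,\\ 0,&1/2<|x|<b,\\ \frac{2q}{\pi}\arctan\left(\tan\alpha\,\sqrt{1-b^2/x^2}\right),&|x|>b.\end{cases}\tag{5}$$

The second theorem describes the approach to the transition.

**Theorem 2.** *Let $\beta\in\{1,2\}$, $M=1$ and $\gamma_1=1$, and fix $\epsilon$. For $q\le1$ put $h=\max(1-q,L^{-1/2})$. Then, as $h\to0$,*
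$$\ln P=-(2+o(1))\,L\ln(1/h).\tag{6}$$
*In particular $\ln P\sim-L\ln L$ at $q=1$.*

The third concerns the deepest dips of a given width. Let $V$ be the Green energy of the segment $I_L+i\epsilon$ in the upper half-plane,
$$V=\min_\mu\iint\ln\left|\frac{z-w^*}{z-w}\right|d\mu(z)\,d\mu(w),$$
the minimum being over probability measures on that segment.

**Theorem 3.** *Let $\beta\in\{1,2\}$ and $M=1$, and fix $\gamma_1$, $\epsilon$ and $L$. Then, as $\delta\to0$,*
$$\ln P\sim-\frac{\beta}{8V^2}\,\ln^2(1/\delta)\,\ln\ln(1/\delta).\tag{7}$$

Several remarks are in order. First, the rate (4) does not involve the couplings or the number of channels. The losses, the depth and the number of wavefronts enter only through $q$. Our lower bounds use wavefronts that do not depend on frequency, so adapting the input across the band does not improve these asymptotics.

Second, the transition is caused by spectral rigidity. By (5), a cavity beats the Bode–Fano limit by drawing levels into the band and emptying two adjacent intervals. If the levels in (2) are replaced by a Poisson process, our construction gives $P\ge e^{-CL}$ for every $q$.

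Third, large deviations of the number of levels in one interval are known [15], but they do not give (4). Absorption forces an excess of levels in every part of the band, and it also constrains their fine positions and couplings.

Finally, the proof of (7) shows that a very deep dip of fixed width requires about $\ln(1/\delta)/2V$ levels in a bounded interval. This is, asymptotically, the degree needed in Zolotarev's extremal problem for rational functions. Such dips lie outside the one-resonance profile of [7].

We now prove the upper bounds in Theorem 1, which show the mechanism. The remaining proofs are in the Supplementary Materials.

The function $B(z)=\det S(z)$ is meromorphic, satisfies $|B|\le1$ in the upper half-plane, and equals $e^{i\theta(x)}$ on the real axis. It is therefore a Blaschke product times $e^{i\tau_0z}$ with $\tau_0\ge0$, and the time delay is
$$\tau(x)=\theta'(x)=\tau_0+\sum_n\frac{2\Gamma_n}{(x-E_n)^2+\Gamma_n^2}.\tag{8}$$
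Between levels, $\theta-2\,{\rm tr}\arctan K$ is constant. At each level exactly one eigenvalue of $K$ jumps from $+\infty$ to $-\infty$. Hence the number ${\cal N}(I)$ of levels in any interval $I$ obeys
$$\left|{\cal N}(I)-\frac1{2\pi}\int_I\tau\right|\le M.\tag{9}$$

The weak-loss relation $|S|^2\approx e^{-2\epsilon\tau}$ of Doron, Smilansky and Frenkel [16] has an exact one-sided version, valid at any absorption:
$$\tau(x)\ge\frac{\pi}{4\epsilon^2}\int_{\mathbb R}\frac{\ln\left(1/|B(\omega+i\epsilon)|\right)}{\cosh^2\left(\pi(x-\omega)/2\epsilon\right)}\,d\omega .\tag{10}$$
Indeed, $u=-\ln|B|$ is non-negative and superharmonic. In the strip $0<y<\epsilon$ it therefore dominates the Poisson integral of its values on the upper edge:
$$u(x+iy)\ge\frac1{2\epsilon}\int\frac{\sin(\pi y/\epsilon)\,u(\omega+i\epsilon)}{\cosh(\pi(x-\omega)/\epsilon)+\cos(\pi y/\epsilon)}\,d\omega .$$
Divide by $y$ and let $y\to0$. The left side tends to $\tau(x)$, and Fatou's lemma gives (10).

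On ${\cal A}$ we have $u(\omega+i\epsilon)\ge2\pi\epsilon q$ for $\omega\in I_L$. The kernel in (10) has total mass $1/\epsilon$ and decays exponentially. Together with (9), this yields a local Bode–Fano bound:
$$\int_{I_L}\left(q-\frac{\tau}{2\pi}\right)_+\le C,\qquad {\cal N}(I)\ge q|I|-C\quad\text{for every interval }I\subset I_L .\tag{11}$$
The constant $C$ does not depend on $L$, and is uniform for bounded $q$.

Let $q<1$. By (11), each of $\lfloor L/G\rfloor$ disjoint intervals of length $G=(C+1)/q$ contains a level. For $\beta=2$, negative association bounds the probability of this by $(1-p_G)^{\lfloor L/G\rfloor}$, where $p_G>0$ is the gap probability. For $\beta=1$, suppose that two independent spectra both have this property. Then so does the ${\rm Sine}_2$ process formed by every second point of their union, and the same bound holds for $P^2$. (These two facts are (F2) and (F3) in the Supplementary Materials.) This proves the upper bound in (a).

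For $q>1$ we use the estimate
$$\ln\left\langle e^{\sum_jf(x_j)-\int f}\right\rangle\le\frac{\|f\|^2}{2\beta}+\int|f'|,\qquad\|f\|^2=\frac1{2\pi^2}\int|p|\,|\hat f(p)|^2dp ,\tag{12}$$
where $\hat f(p)=\int f(x)e^{-ipx}dx$. It holds for real, compactly supported $f$ with $f'\in L^2$.

Let $U(x)=-\int\ln|x-t|\,(\rho_q(t)-1)\,dt$. We check in the Supplementary Materials that $U$ is even, non-negative, non-increasing in $|x|$ and supported in $[-b,b]$, and that
$$\|U\|^2=q\int_{-1/2}^{1/2}U-\int_{\mathbb R}U={\cal E}_q .\tag{13}$$
Take $f(x)=\beta L\,U(x/L)$. Its superlevel sets are intervals, so (11) gives $\sum_jf(x_j)-\int f\ge\beta{\cal E}_qL^2-CL$ on ${\cal A}$. The norm $\|\cdot\|$ is dilation invariant, so (12) and Markov's inequality give
$$\ln P\le-\tfrac\beta2{\cal E}_qL^2+CL .$$

The same computation identifies the conditional density. Replace $U$ by $U+s\varphi$ with $s>0$, and use
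$$\|U+s\varphi\|^2={\cal E}_q+2s\int\varphi\,(\rho_q-1)+s^2\|\varphi\|^2 .$$
The probability that ${\cal A}$ occurs and $L^{-1}\sum_j\varphi(x_j/L)\ge\int\varphi\rho_q+\eta$ is then at most
$$\exp\left[-\beta L^2\left(\tfrac12{\cal E}_q+s\eta-\tfrac12s^2\|\varphi\|^2\right)+CL\right].$$
For small $s$ this is negligible compared with the lower bound in (4). Applying it to $\pm\varphi$ proves the convergence to (5).

The lower bounds come from realising a matched absorber inside the random spectrum. We arrange the levels in the band into $k$ interlaced picket fences, each coupled to one channel. The fine tuning of positions and couplings costs only a factor $e^{-CL}$. It can be combined with any smooth deformation of the level density, whose cost is its Coulomb energy.

In conclusion, the Bode–Fano limit marks a change in the order of the cost of broadband absorption in GOE and GUE cavities, from $L$ to $L^2$. Above the limit, the rate and the optimal spectrum are explicit. We have not shown that $L^{-1}\ln P$ converges for fixed $q<1$. We have also not determined the critical constant for imperfect coupling, or the analogues of (6) and (7) for several channels.

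---

## SUPPLEMENTARY MATERIALS

### Level statistics and the limit $N\to\infty$

We use the following published facts.

**(F1)** For a real function $f$ on the circle with Fourier coefficients $f_p$, the Toeplitz determinants of $e^{f-f_0}$ increase with their size to Szegő's limit $\exp\sum_{p\ge1}p|f_p|^2$ [17].

**(F2)** Every second point of the union of two independent ${\rm Sine}_1$ processes, with the parity chosen at random, forms a ${\rm Sine}_2$ process. This is the large-$N$ limit of the Dyson–Gunson theorem [18].

**(F3)** ${\rm Sine}_2$ is negatively associated. In particular, the probability that several disjoint intervals are all occupied is at most the product of their individual probabilities [19].

**(F4)** Given the levels $u$ outside a bounded interval $\Lambda\ni0$ and the number $m$ of levels inside, the ordered interior levels have density proportional to $e^{-\beta\Phi(x)}$ [20]. Here
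$$\Phi(x)=-\sum_{i<j}\ln(x_j-x_i)+\sum_jQ(x_j),\qquad Q(x)=-\lim_{T\to\infty}\sum_{u\notin\Lambda,\,|u|\le T}\ln|1-x/u| .$$

**(F5)** The $m$-point correlation function of ${\rm Sine}_\beta$ is an $m\times m$ determinant ($\beta=2$) or a $2m\times2m$ Pfaffian ($\beta=1$), with entries bounded by $C/(1+|x_i-x_j|)$ [21]. By Hadamard's inequality it is at most $C^m$ on configurations whose gaps are all at least $1/2$.

**(F6)** For a fixed interval $I$, one has $\ln{\rm Prob}({\cal N}(I)\ge\ell)=-\frac\beta2\ell^2\ln\ell+O(\ell^2)$ as $\ell\to\infty$ [22].

To prove (12) for $\beta=2$, apply (F1) to the $N\times N$ CUE with eigenangles scaled to unit density. Szegő's exponent is a Riemann sum tending to $\|f\|^2/4$, and Fatou's lemma applies.

For $\beta=1$ use (F2). The sum of $f$ over the union is at most $\int|f'|$ plus twice its sum over every second point. The case $\beta=2$, applied to $2f$, then bounds the square of the required expectation.

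Now take for $f$ multiples of trapezoids with ramps of unit width. For $D\ge C$ this gives
$${\rm Prob}\left(|{\cal N}(I)-|I||\ge D\right)\le2\exp\left(-cD^2/\ln(2+|I|)\right).\tag{S1}$$
Hence $\sum_j(x_j-z)^{-1}$ converges almost surely when summed symmetrically. The remaining part of (2), with ${\bf a}_j{\bf a}_j^\dagger-\hat\gamma$ in the numerator, is a sum of conditionally independent centred terms with summable variances.

At finite $N$, the mean square deviation of ${\cal N}(I)$ from its semicircle value is at most $C\ln(2+|I|)$, uniformly in $N$ [23]. The same splitting and an integration by parts show that the levels with $|x_j|>T$ contribute $O(T^{-1/2})$ to $K$ in $L^1$, uniformly in $N$ and locally uniformly in $z$. Thus $K$ converges in distribution, locally uniformly in the upper half-plane.

The event ${\cal A}$ is closed, and our lower bounds are proved for the open event $\max_{I_L}R_k<\delta$. So the stated asymptotics for $P$ also hold for both the upper and the lower limit of the finite-$N$ probabilities.

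### The optimal level density and Eq. (13)

The boundary problem solved here also occurs in Dugdale's model of a crack with plastic zones [24]. For ${\rm Im}\,z>0$ put
$$r(z)=\frac{2q}{\pi}\arctan\left(\tan\alpha\,\sqrt{1-b^2/z^2}\right),$$
with principal branches. Then $r-1=O(z^{-2})$ belongs to the Hardy space $H^2$, and ${\rm Re}\,r(x+i0)=\rho_q(x)$. Consequently $\int(\rho_q-1)=0$ and $U'=-\pi\,{\rm Im}\,r(x+i0)$. In particular $U=0$ for $|x|\ge b$.

For $0<x<b$ put $d=\sqrt{b^2-1/4}$ and $t=\sqrt{b^2-x^2}$. Then
$$U'=-q\lambda,\qquad\lambda(x)=\ln\left|\frac{2dx+t}{2dx-t}\right|\ge0,\qquad\lambda'(x)=-\frac{d}{t\,(x^2-1/4)}.$$
So $U$ has the stated monotonicity, and $U'\in L^2$. Differentiation verifies that
$$U(x)=\frac q2\ln\left|\frac{d+t}{d-t}\right|-qx\lambda(x),\qquad U(1/2)=q\ln(2b).$$
Two integrations by parts give
$$\int_{\mathbb R}U=qd\int_0^b\frac{dx}t=\frac{\pi qd}2,\qquad\int_{-1/2}^{1/2}U=U(1/2)+qd\alpha=U(1/2)+\frac{\pi d}2 .$$

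For $\sigma$ with zero integral write ${\cal E}(\sigma)=-\iint\ln|x-t|\,\sigma(x)\sigma(t)\,dx\,dt$. With $\sigma=\rho_q-1$ we have $\hat U=\pi\hat\sigma/|p|$, so $\|U\|^2=\int U\sigma={\cal E}(\sigma)$. Since $U\rho_q$ vanishes outside $[-1/2,1/2]$, this equals $qU(1/2)=q^2\ln(2b)$. This proves (13).

Call $\sigma$ a *profile of height $q'$* if it is smooth and compactly supported, $\int\sigma=0$, $\sigma>-1$, and $1+\sigma=q'$ on a neighbourhood of $[-1/2,1/2]$.

For $q>1$ there are profiles of height greater than $q$ with energy arbitrarily close to ${\cal E}_q$. Start from $\rho_{q''}-1$ with $q''$ slightly larger than $q$. Dilate it slightly, multiply it by a constant slightly less than one, and mollify. Then cut it off far away, and restore the zero integral by a distant bump. The function is bounded and $O(x^{-2})$, so each step changes the energy arbitrarily little.

### Placing the levels in a window

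Let $\Lambda=[-n/2,n/2]$ with $n$ large, and let $K_{ext}$ be the contribution to (2) of the levels outside $\Lambda$. Let ${\cal G}$ be the event that
$$|{\cal N}([0,x])-x|+|{\cal N}([-x,0])-x|\le C\ln(n+x)\quad\text{for all }x\ge0,\tag{S2}$$
$$\left\|K_{ext}(z)-\frac{\hat\gamma}\pi\,{\rm p.v.}\!\int_{|x|>n/2}\frac{dx}{x-z}\right\|\le Cn^{-1/2}\quad\text{for all }|z|\le n/4 .\tag{S3}$$
The integral in (S3) is $O(|z|/n)$.

We have ${\rm Prob}({\cal G})\ge1/2$ for a suitable $C$ independent of $n$. Indeed, (S2) follows from (S1) and a union bound over integers $x$. Given (S2), replacing ${\bf a}_j{\bf a}_j^\dagger$ by $\hat\gamma$ changes $K_{ext}$ on the circle $|z|=n/3$ by a quantity of mean square $O(1/n)$. Replacing the sum by the integral costs $O(n^{-1}\ln n)$. Cauchy's formula and Markov's inequality give (S3).

Let ${\cal F}$ denote the exterior levels, their coupling vectors, and the number $m={\cal N}(\Lambda)$. We only consider data with ${\rm Prob}({\cal G}|{\cal F})>0$. For these, (S3) holds and $m=n+O(\ln n)$. Define the reference lattice
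$$y_j=-\frac n2+\left(j-\frac12\right)\frac nm,\qquad j=1,\dots,m .$$

**Lemma 1.** *For any set ${\cal B}$ of ordered configurations in $\Lambda$, which may depend on ${\cal F}$,*
$${\rm Prob}(x\in{\cal B}\,|\,{\cal F})\ge{\rm Prob}({\cal G}|{\cal F})\;e^{-2n}\,{\rm vol}({\cal B})\,\exp\left(-\beta\sup_{x\in{\cal B}}[\Phi(x)-\Phi(y)]\right).$$

*Proof.* Let $d_j$ be the distance from $y_j$ to $\partial\Lambda$. The derivative $-\partial_j\Phi(y)$ is the sum of $1/(y_j-u)$ over all other lattice points and all exterior levels $u$. The terms with $|u-y_j|<d_j$ cancel by symmetry. For the others, integration by parts and (S2) give
$$|\partial_j\Phi(y)|\le C\ln n/d_j .\tag{S4}$$

On ${\cal G}$ we have $|x_j-y_j|\le C\ln n$. Since $\Phi$ is convex on ordered configurations, it follows that $\Phi(x)\ge\Phi(y)-C\ln^3n$ on ${\cal G}$. The ordered configurations have total volume $n^m/m!\le e^n$.

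If $Z$ is the normalisation in (F4), we obtain $Z\,{\rm Prob}({\cal G}|{\cal F})\le e^{2n}e^{-\beta\Phi(y)}$. The claim follows. ∎

Next we compute the cost of a deformed lattice. For a profile $\sigma$, define the increasing map $T$ by $T^{-1}(t)=t+\int_{-\infty}^t\sigma$. It is the identity outside a compact set. Take $n=AL$, with $A$ fixed and so large that this set lies in $[-A/4,A/4]$, and put $t_j=L\,T(y_j/L)$.

**Lemma 2.** *Let $|x_j-t_j|\le\eta_0$ for all $j$, where $\eta_0$ is a small constant depending on $\sigma$. For fixed $\sigma$,*
$$\Phi(x)-\Phi(y)\le\tfrac12{\cal E}(\sigma)L^2+o(L^2).$$
*If instead $\sigma=0$, or $\sigma=L^{-1/2}\sigma_0$ with $\sigma_0$ fixed, then $\Phi(x)-\Phi(y)\le CL$.*

*Proof.* Include the exterior levels in the configuration $y$. Put $v_j=x_j-y_j$ for interior levels and $v_j=0$ for exterior ones. With $\psi(s)=s-\ln(1+s)$,
$$\Phi(x)-\Phi(y)=\sum_jv_j\,\partial_j\Phi(y)+\sum_{\rm pairs}\psi\left(\frac{v_i-v_j}{y_i-y_j}\right).$$
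By (S4), the linear term is $O(L\ln L)$ in the first case and $o(L)$ in the second.

Split each argument of $\psi$ as $s+s'$, where $s$ comes from the displacements $t_j-y_j$, and $s'$ from $x_j-t_j$. Both $s$ and $s+s'$ stay in a compact subset of $(-1,\infty)$. Hence $\psi(s)\le Cs^2$ and $|\psi(s+s')-\psi(s)|\le C(|ss'|+s'^2)$.

Summing over pairs gives $\sum s'^2\le CL$. It also gives $\sum s^2\le CL^2$ in the first case and $\sum s^2\le CL$ in the second. This settles the second case.

In the first case the terms involving $s'$ total $O(L^{3/2})$, and $2L^{-2}\sum\psi(s)$ is a Riemann sum for
$$\iint\psi\left(\frac{T(x)-T(t)}{x-t}-1\right)dx\,dt .$$
Restrict this integral to $[-X,X]^2$. The linear part of $\psi$ contributes $O(1/X)$. The logarithmic part is the change in Coulomb energy when the unit density on $[-X,X]$ is replaced by $1+\sigma$. This equals ${\cal E}(\sigma)+O(1/X)$, because $\int\sigma=0$ and the potential of the unit density is constant up to $O(1/X)$ on the support of $\sigma$. Let $X\to\infty$. ∎

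### Lower bounds in Theorems 1 and 2

Take a profile of height $q'>q$, and require $|x_j-t_j|\le\eta_j\le\eta_0$. Near the band, the $t_j$ form an arithmetic progression with spacing $n/(mq')$.

Assign level $j$ to the channel $\nu(j)\in\{1,\dots,k\}$ with $\nu(j)\equiv j \pmod k$. Put $w_j=t_{j+k}-t_j$, continuing the lattice beyond $\Lambda$ for the last $k$ indices. The $w_j$ are bounded above and below. With ${\bf e}_\nu$ the standard basis vectors, define
$$D_j=\sum_{i\le j}\left({\bf a}_i{\bf a}_i^\dagger-w_i\,{\bf e}_{\nu(i)}{\bf e}_{\nu(i)}^\dagger\right),\qquad D_0=0 .$$
We constrain the interior coupling vectors one after another, so as to keep the first $k$ columns of $D_j$ small.

For $M=1$ we require $|D_j|\le\eta_j$. Given the previous steps, this confines $|{\bf a}_j|^2$ to an interval of length $2\eta_j$ inside a fixed compact subset of $(0,\infty)$. The conditional probability is at least $c\eta_j$.

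For $M>1$ we take all $\eta_j$ equal to a small constant $\eta$. Column $\nu=\nu(j)$ of $D_j$ vanishes if
$${\bf a}_j=\frac{w_j{\bf e}_\nu-D_{j-1}{\bf e}_\nu}{\sqrt{w_j-(D_{j-1})_{\nu\nu}}}.$$
We confine ${\bf a}_j$ to a ball of radius $c\eta$ about this vector. This has conditional probability at least $c(\eta)>0$. The step makes the entries in row and column $\nu$ at most $\eta$, and changes the other entries by $O(\eta^2)$. Each of the first $k$ columns is reset once in every $k$ steps. By induction, their entries never exceed $2\eta$.

Now let $z\in I_L+i\epsilon$ and $\nu\le k$. Near the band, the points $t_j$ assigned to channel $\nu$ lie on a progression $t^{(\nu)}+p\mathbb Z$ with $p=kn/(mq')$. The measure with mass $p$ at every point of this progression has Cauchy transform
$$\kappa_\nu(z)=\frac1\pi\sum_{i\in\mathbb Z}\frac{p}{t^{(\nu)}+pi-z}=-\cot\frac{\pi(z-t^{(\nu)})}p ,$$
where $i$ is an integer index and the sum is symmetric. We compare $K{\bf e}_\nu$ with $\kappa_\nu{\bf e}_\nu$ in four steps.

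1. Moving $x_j$ to $t_j$ costs at most $C\sum_j\eta_j|t_j-z|^{-2}$.
2. Replacing ${\bf a}_j{\bf a}_j^\dagger{\bf e}_\nu$ by $w_j\delta_{\nu,\nu(j)}{\bf e}_\nu$ costs the same amount plus $O(1/L)$, by summation by parts.
3. The resulting measure coincides with that of the progression on $|x|\le(\frac12+c)L$. Elsewhere in $\Lambda$ their distribution functions differ by $O(1)$. This costs $O(1/L)$.
4. Outside $\Lambda$ we use (S3).

Altogether,
$$\|(K-\kappa_\nu){\bf e}_\nu\|\le C\left(\sum_j\frac{\eta_j}{|t_j-z|^2}+\frac1L+\frac{|\gamma_\nu-1|}A+\frac1{\sqrt{AL}}\right)=:\Xi ,\tag{S5}$$
with $C$ independent of $A$ and of the $\eta_j$.

We have $S=2(1-iK)^{-1}-1$ and $\|(1-iK)^{-1}\|\le1$. Also $|(1+i\kappa_\nu)/(1-i\kappa_\nu)|=e^{-2\pi\epsilon/p}$. By the resolvent identity, $S{\bf e}_\nu$ is therefore within $2\Xi$ of a multiple of ${\bf e}_\nu$ with this modulus. The min–max principle on the span of ${\bf e}_1,\dots,{\bf e}_k$ gives
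$$\sqrt{R_k}\le e^{-2\pi\epsilon q'm/(kn)}+2\sqrt k\,\max_\nu\Xi .\tag{S6}$$
This is to be compared with $\sqrt\delta=e^{-2\pi\epsilon q/k}$.

*Theorem 1.* Choose all $\eta_j$ equal to a small constant, and $A$ large. Since $m/n\to1$ and $q'>q$, (S6) gives $\max_{I_L}R_k<\delta$ for large $L$. The volume of the box of positions and the probability of the coupling constraints are both at least $e^{-CL}$. Apply Lemmas 1 and 2 and average over ${\cal F}$.

For $q<1$ take $\sigma=0$, which gives $P\ge e^{-CL}$. For $q>1$ we get $\ln P\ge-\frac\beta2{\cal E}(\sigma)L^2-o(L^2)$ for every profile of height greater than $q$. Letting ${\cal E}(\sigma)\to{\cal E}_q$ completes the proof of Theorem 1.

For Poisson levels take $n$ an integer and $m=n$. The probability of having one level in each box and no other level in $\Lambda$ is $e^{-n}\prod_j2\eta_j$. Estimate (S3) still holds with probability at least $1/2$, by the same second-moment argument. Hence $P\ge e^{-CL}$ for every $q$.

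*Theorem 2.* Take $\sigma=L^{-1/2}\sigma_0$, with $\sigma_0=1$ near $[-1/2,1/2]$. Then $q'm/n-q\ge h/2$ for large $L$, so it suffices to have $\Xi\le c_0h$ for a small constant $c_0$.

Put $\eta_j=c_1h$ when $|t_j|\le L/2+L^{2/3}$, and $\eta_j=\eta_0$ otherwise. Since $\gamma_1=1$, (S5) becomes
$$\Xi\le C\left(c_1h+L^{-2/3}+(AL)^{-1/2}\right).$$
As $h\ge L^{-1/2}$, this suffices when $c_1$ is small and $A$ is large.

There are $L+O(L^{2/3})$ finely tuned levels. Each costs a factor $ch$ for its position and another for its coupling. By Lemmas 1 and 2,
$$\ln P\ge-\left(2L+O(L^{2/3})\right)\ln(1/h)-CL .$$

### Upper bound in Theorem 2

Fix a small $\eta>0$ and let $h\to0$, which forces $L\to\infty$. By (S1), the event ${\cal N}(I_L)>L+L^{1/2}\ln^2L$ has probability at most $e^{-cL\ln^3L}$. This is negligible compared with $h^{2L}\ge e^{-L\ln L}$, so we exclude it.

Write $\tau/2\pi=1+e$. On ${\cal A}$, (9) and (11) give
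$$\int_{I_L}|e|\le Ch^{1-\eta}L,\qquad{\cal N}(I_L)\ge(1-h)L-C .$$

Divide the band into unit cells. Call a cell *good* if its neighbourhood of radius $2$ lies in the band and the integral of $|e|$ over that neighbourhood is at most $h^{1-2\eta}$. There are at most $Ch^\eta L$ other cells. By (9) they contain at most $Ch^\eta L$ levels in total.

We claim that every level $x_j$ in a good cell satisfies
$$|x_{j+1}-x_j-1|\le h^{1-3\eta},\qquad\left||{\bf a}_j|^2-1\right|\le2h^{1-3\eta}.\tag{S7}$$
For one channel $\theta=2\arctan K$ modulo $2\pi$. Hence $\int_{x_j}^{x_{j+1}}(1+e)=1$, which gives the first bound. It also follows that $|{\bf a}_j|^2=1/(1+e(x_j))$, so we need to bound $e$ pointwise.

There is no resonance with $|E_n-x_j|\le1$ and $\Gamma_n\le1/8$. Otherwise its Lorentzian in (8) would make the integral of $1+e$ at least $1/2$ on an interval of length at most $1/4$.

All resonances are thus at distance at least $1/8$ from $J=[x_j-\frac12,x_j+\frac12]$. On $J$, the $r$-th derivative of each Lorentzian is then bounded by $C_r$ times its integral over $J$. Summing gives $|e^{(r)}|\le C_r$ on $J$. Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ yield
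$$|e(x_j)|\le C_r\left(s^{-1}\int_J|e|+s^r\right),\qquad0<s\le1/2 .$$
Choose $s^{r+1}=h^{1-2\eta}$, with $r$ large depending on $\eta$. Then $|e(x_j)|\le h^{1-3\eta}$ for small $h$, which proves (S7).

Select the first $m=\lceil(1-\eta)L\rceil$ levels lying in good cells. All gaps in this $m$-tuple are at least $1/2$, and all but $\eta L$ of them are within $h^{1-3\eta}$ of $1$. The set of such ordered tuples in $I_L$ has volume at most
$$2^m\,e^L\,(2h^{1-3\eta})^{m-1-\eta L}.$$
Here $2^m$ counts the choices of exceptional gaps. The factor $e^L$ bounds the volume of the simplex formed by those gaps and the first position.

By (F5), the expected number of such tuples is at most $C^m$ times this volume. The coupling constraints in (S7) contribute a further factor $(Ch^{1-3\eta})^m$, by independence. Therefore
$$\ln P\le-(2-C\eta)L\ln(1/h)+CL .$$
Since $\eta$ is arbitrary, (6) follows.

### Deep dips: proof of Theorem 3

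Write $\Sigma=I_L+i\epsilon$, and let $\mu$ be its Green equilibrium measure. We use two classical facts [25]. The Green potential $g_\mu$ is at most $V$ everywhere. There are Blaschke products
$$B_\ell(z)=\prod_{j=1}^\ell\frac{z-\zeta_j}{z-\zeta_j^*},\qquad\zeta_j\in\Sigma,$$
with $\max_\Sigma|B_\ell|=e^{-(V+o(1))\ell}$ as $\ell\to\infty$.

*Upper bound.* Let $\Omega_X(z)$ be the harmonic measure of $[-X,X]$ seen from $z$. Given $\eta>0$, fix $X$ so large that $(1+\eta)\Omega_X\ge1$ on $\Sigma$ and $VX\ge\pi\epsilon$. By the maximum principle, $g_\mu\le(1+\eta)V\Omega_X$ in the upper half-plane. On ${\cal A}$, equations (8) and (9) give
$$\tfrac12\ln(1/\delta)\le-\int\ln|B|\,d\mu=\tau_0\epsilon+\sum_ng_\mu(E_n+i\Gamma_n)\le\frac{(1+\eta)V}{2\pi}\int_{-X}^X\tau .$$
The last expression is at most $(1+\eta)V\left({\cal N}([-X,X])+1\right)$. Apply (F6) and let $\eta\to0$.

*Lower bound.* Put $\ell=\lceil(1+\eta)\ln(1/\delta)/2V\rceil$ and $K_\ell=i(1-B_\ell)/(1+B_\ell)$. The exterior levels add $K_{ext}$ to the $K$-matrix, and this must be compensated with exponential accuracy.

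Take the window length $n=A^2\ell$ and the radius $\varrho=A\ell$, with $A$ a large constant. For Laurent series on $|z|=\varrho$ use the algebra norm $\sum_p|f_p|\varrho^p$. The projection $\Pi$ onto non-negative powers has norm one.

For $|z|\ge C\ell$ the function $K_\ell$ is analytic and $O(\ell/|z|)$. So $\Pi K_\ell=0$, and $K_\ell$ has norm $O(1/A)$. By (S3), $K_{ext}$ also has norm $O(1/A)$ for large $\ell$. The contraction principle therefore gives a power series $G$, with real coefficients and norm $O(1/A)$, such that
$$G+\Pi\,\frac{K_\ell G\,(K_\ell+G)}{1-K_\ell G}=K_{ext}.$$

Define $K_*=(K_\ell+G)/(1-K_\ell G)$. The last equation says that $\Pi K_*=K_{ext}$. So in the disc $|z|<\varrho$, the function $K_*$ equals $K_{ext}$ plus the principal parts at its own poles. Moreover,
$$S_*:=\frac{1+iK_*}{1-iK_*}=B_\ell\,\frac{1+iG}{1-iG}.$$

The poles of $K_*$ are the zeros of $1+S_*$. That function has $\ell$ poles in the disc and is close to $2$ on its boundary, so it has exactly $\ell$ zeros.

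On the real diameter the phase of $S_*$ is $\phi=\theta_\ell+2\arctan G$. Here $\theta_\ell$ increases from $0$ to $2\pi\ell$ along $\mathbb R$, and $\theta_\ell'$ is bounded above and below by constant multiples of $\ell/(1+x^2)$. Thus $\phi$ takes each of the values $\pi,3\pi,\dots,(2\ell-1)\pi$ on the diameter.

All the poles $t_1,\dots,t_\ell$ are therefore real and simple, with $\theta_\ell(t_j)=(2j-1)\pi+O(1/A)$. It follows that
$$|t_j|\le C\ell,\qquad|t_i-t_j|\ge c|i-j|/\ell ,$$
with constants independent of $A$. Since $G'=O(A^{-2}\ell^{-1})$ on $|x|\le\varrho/2$, the numbers $w_j=2\pi/\phi'(t_j)$ lie in $[c/\ell,C\ell]$. We have obtained
$$K_*(z)=K_{ext}(z)+\frac1\pi\sum_{j=1}^\ell\frac{w_j}{t_j-z},\qquad\max_\Sigma|S_*|\le2\max_\Sigma|B_\ell| .$$

Fix $D>V$. Require $\ell$ of the interior levels to lie within $e^{-D\ell}$ of the $t_j$, with $|{\bf a}_j|^2$ within $e^{-D\ell}$ of $w_j$. Require the other $m-\ell$ levels to lie within $10^{-2}$ of equally spaced points of $[n/8,n/4]$, with $|{\bf a}_j|^2\le e^{-D\ell}$. Then on $\Sigma$,
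$$|S-S_*|\le2|K-K_*|\le C\ell^2e^{-D\ell}.$$
Hence $\max_\Sigma|S|^2<\delta$ for small $\delta$.

The volume of this set of configurations and the probability of the coupling constraints are both at least $e^{-C\ell^2}$.

It remains to bound $\Phi(x)-\Phi(y)$. Measure pair distances in units of $n$, which does not change this difference. The pair energy of $y$ is then non-negative. The pairs among the $\ell$ central levels of $x$ contribute at most
$$\sum_{i<j\le\ell}\ln\frac{n\ell}{c(j-i)}=\tfrac12\ell^2\ln\ell+O(\ell^2),$$
and all other pairs of $x$ contribute $O(\ell^2)$.

The function $Q$ is convex on $\Lambda$, with $Q(0)=0$. By (S2), $|Q'(0)|\le Cn^{-1}\ln n$, and $Q''\le C/n$ on $[-n/3,n/3]$. So $Q(y_j)\ge-C\ln n$ and $Q(x_j)\le Cn$, and these terms also contribute at most $O(\ell^2)$.

Lemma 1 now gives $\ln P\ge-\frac\beta2\ell^2\ln\ell-C\ell^2$. Letting $\eta\to0$ proves (7). ∎

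### Cited References

1. Y. D. Chong, L. Ge, H. Cao and A. D. Stone. Coherent perfect absorbers: time-reversed lasers. *Phys. Rev. Lett.* **105**, 053901 (2010).
2. K. Pichler et al. Random anti-lasing through coherent perfect absorption in a disordered medium. *Nature* **567**, 351 (2019).
3. L. Chen, T. Kottos and S. M. Anlage. Perfect absorption in complex scattering systems with or without hidden symmetries. *Nat. Commun.* **11**, 5826 (2020).
4. P. del Hougne, K. B. Yeo, P. Besnier and M. Davy. On-demand coherent perfect absorption in complex scattering systems. arXiv:2010.06438.
5. W. R. Sweeney, C. W. Hsu, S. Rotter and A. D. Stone. Perfectly absorbing exceptional points and chiral absorbers. *Phys. Rev. Lett.* **122**, 093901 (2019).
6. S. Suwunnarat et al. Towards a broad-band coherent perfect absorption in systems without scale-invariance. arXiv:2103.03668.
7. Y. V. Fyodorov and M. Osman. Eigenfunction non-orthogonality factors and the shape of CPA-like dips in a single-channel reflection from lossy chaotic cavities. *J. Phys. A* **55**, 224013 (2022); arXiv:2105.03665.
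8. H. W. Bode. *Network Analysis and Feedback Amplifier Design* (Van Nostrand, 1945). R. M. Fano. Theoretical limitations on the broadband matching of arbitrary impedances. *J. Franklin Inst.* **249**, 57 (1950).
9. K. N. Rozanov. Ultimate thickness to bandwidth ratio of radar absorbers. *IEEE Trans. Antennas Propag.* **48**, 1230 (2000).
10. Z. Yu, A. Raman and S. Fan. Fundamental limit of nanophotonic light trapping in solar cells. *Proc. Natl. Acad. Sci. USA* **107**, 17491 (2010).
11. L. Chen, S. M. Anlage and Y. V. Fyodorov. Statistics of complex Wigner time delays as a counter of S-matrix poles. *Phys. Rev. Lett.* **127**, 204101 (2021).
12. Y. V. Fyodorov, M. A. Skvortsov and K. S. Tikhonov. Resonances in a single-lead reflection from a disordered medium: σ-model approach. arXiv:2211.03376. See also *Anderson delocalization as resonance width condensation*, arXiv:2612.47531.
13. Y. V. Fyodorov and D. V. Savin. Random matrix theory for chaotic wave scattering and transport. arXiv:2606.10957.
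14. M. Aizenman and S. Warzel. On the ubiquity of the Cauchy distribution in spectral problems. *Probab. Theory Relat. Fields* **163**, 61 (2015).
15. D. Holcomb and B. Valkó. Large deviations for the Sine$_\beta$ and Sch$_\tau$ processes. *Probab. Theory Relat. Fields* **163**, 339 (2015).
16. E. Doron, U. Smilansky and A. Frenkel. Experimental demonstration of chaotic scattering of microwaves. *Phys. Rev. Lett.* **65**, 3072 (1990).
17. B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1* (AMS, 2005), Chapter 6.
18. F. J. Dyson. Statistical theory of the energy levels of complex systems III. *J. Math. Phys.* **3**, 166 (1962). J. Gunson. Proof of a conjecture by Dyson in the statistical theory of energy levels. *J. Math. Phys.* **3**, 752 (1962).
19. R. Lyons. Determinantal probability: basic properties and conjectures. *Proc. ICM 2014*, Vol. IV, 137. S. Ghosh. Determinantal processes and completeness of random exponentials: the critical case. *Probab. Theory Relat. Fields* **163**, 643 (2015).
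20. D. Dereudre, A. Hardy, T. Leblé and M. Maïda. DLR equations and rigidity for the Sine-beta process. *Commun. Pure Appl. Math.* **74**, 172 (2021).
21. M. L. Mehta. *Random Matrices*, 3rd ed. (Elsevier, 2004).
22. D. Holcomb and B. Valkó. Overcrowding asymptotics for the Sine$_\beta$ process. *Ann. Inst. H. Poincaré Probab. Stat.* **53**, 1181 (2017).
23. J. Najnudel and B. Virág. Uniform point variance bounds in classical beta ensembles. *Random Matrices Theory Appl.* **10**, 2150033 (2021).
24. D. S. Dugdale. Yielding of steel sheets containing slits. *J. Mech. Phys. Solids* **8**, 100 (1960).
25. M. Tsuji. *Potential Theory in Modern Function Theory* (Maruzen, 1959). E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields* (Springer, 1997).
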